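# The Price of Depth in the Information Bottleneck for Proper Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Every proper loss defines a sharpness, which generalizes mutual information and cannot increase from one layer of a network to the next. We ask whether a single network can keep *all* of its layers close to the best trade-off between sharpness and compression. For rates up to $R$, we call the smallest sufficient excess rate the *price of depth*, and we determine its worst-case order over all tasks and proper losses. It is bounded for two classes, $\Theta(\log R)$ for three classes, and $\Theta(R)$ for four or more. These orders hold at every depth $l\ge2$. With at least six classes, the price is asymptotically $\frac{l-1}{2l}R$. A generic strictly proper loss attains the worst case. The transition between three and four classes is geometric: our three-class construction combines a random codebook with a bound on overlays of planar subdivisions.

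## 1 Introduction

The risk of a probabilistic classifier under a proper loss is determined, up to a constant, by its calibration error and its sharpness (Bröcker, 2009). Sharpness measures how much a representation reveals about the label. For the log loss it is the mutual information.

Popordanoska et al. (2024) showed that every sharpness is an f-divergence and is therefore monotone along the layers of a neural network. They suggest that training implicitly maximizes sharpness in each layer, and that information bottleneck theory extends to any proper loss. A central hypothesis of that theory is that the layers of a trained network lie near the bottleneck curve (Shwartz-Ziv and Tishby, 2017). This curve gives the largest sharpness available at each rate, where the rate is the information retained about the input.

Each point of the curve is obtained with direct access to the input, whereas a layer sees only its predecessor. Before asking what training finds, one can thus ask whether a suitable network exists. *Given a proper loss, can all layers be nearly optimal at once?*

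We show that the answer changes twice as the number of classes grows (Table 1).

**Table 1:** Worst-case price of depth in nats, for $l\ge2$ layers with rates up to $R$.

| Classes | Lower bound | Upper bound |
|---|---|---|
| $k=2$ | $0$ | $\log 24$ |
| $k=3$ | $\log R-2\log\log R-O(1)$ | $12\log R+O(1)$ |
| $k\ge4$ | $R/4-O(\log R)$ | $\frac{l-1}{2l}R$ |
| $k\ge\min(l+2,6)$ | $\frac{l-1}{2l}R-O_l(\log R)$ | $\frac{l-1}{2l}R$ |

We make three **contributions**:

1. For three classes and any proper loss, we construct networks of arbitrary depth with logarithmic excess rate. We show that this order is necessary for two layers.
2. We show that four classes can force an excess proportional to the rate, although all layers share one label and one loss. We find the exact constant for every depth when $k\ge6$.
3. We show that one strictly proper loss can attain the worst case at all depths and all rational $R$, and that such losses are generic.

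## 2 Related work

The information bottleneck is due to Tishby et al. (1999). Its version for a general proper loss is rate-distortion theory with a Bregman distortion (Banerjee et al., 2005). Attaining several points of a rate-distortion curve with nested descriptions is called successive refinement. Equitz and Cover (1991) characterized when this is possible without loss and gave a counterexample. Rimoldi (1994) described the full rate region.

Yang et al. (2017) and Mahvari et al. (2020) give corresponding regions for the bottleneck with log loss. The counterexample of Yang et al. assigns independent labels to two layers. Our linear lower bound produces a similar conflict from a single label with four values. Charvin et al. (2023) study the failure of refinement for one label and find it to be small in numerical examples.

The closest quantitative result is that of Lastras and Berger (2001): under squared error, nesting costs at most half a bit per dimension for every source. This bounds the price for the Brier score in terms of $k$ alone. We show that a bound independent of the rate extends to all proper losses if and only if $k=2$, and we determine what replaces it otherwise. We know of no earlier result on this question.

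Our proofs borrow several tools:

- The two-class bound adapts the entropy argument in Ziv's (1985) universal quantization.
- The three-class construction uses the Poisson functional representation (Li and El Gamal, 2018; Li and Anantharam, 2021) and a theorem of Kaplan, Ramos and Sharir (2011).
- The three-class lower bound builds on an observation of Martinian et al. (2004), that an encoder can adapt its precision to an importance weight without revealing the weight.
- The general upper bound resembles randomized online bidding (Chrobak et al., 2008).

## 3 Sharpness under a rate constraint

Let $\Delta^k$ be the probability simplex with $k$ vertices. Let $\mathcal F_k$ be the set of continuous convex functions on it, with the uniform metric. Each $F\in\mathcal F_k$ is the negative Bayes risk of a proper loss, which is strictly proper if $F$ is strictly convex (Gneiting and Raftery, 2007). Logarithms are natural, and all spaces are standard Borel.

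A **task** is the joint law of an input $X$ and a one-hot label $Y$. Its posterior $P=\mathbb E[Y\mid X]$ may be any measurable function of $X$ with values in $\Delta^k$. A **layer** is a variable $Z$ such that $Y-X-Z$ is a Markov chain. Its **rate** is $I(X;Z)$, and its sharpness is

$$
\operatorname{SHARP}_F(Z)=\mathbb E\,F(\mathbb E[P\mid Z])-F(\mathbb EP).
$$

The **bottleneck curve** is

$$
S_F(r)=\max\{\operatorname{SHARP}_F(Z): I(X;Z)\le r\}.
$$

A **network** of depth $l$ is a Markov chain $Y-X-Z_l-\dots-Z_1$. We number layers from the output, so that rate and sharpness are nondecreasing in the index. Given budgets $0\le r_1\le\dots\le r_l$, the **price of depth** is the least $\delta\ge0$ for which some network satisfies

$$
\operatorname{SHARP}_F(Z_i)\ge S_F(r_i)
\quad\text{and}\quad
I(X;Z_i)\le r_i+\delta
\qquad\text{for all } i. \tag{1}
$$

Both extrema are attained (Appendix A). Let $\Pi_F(l,R)$ be the supremum of the price over all tasks and all budgets with $r_l\le R$, and put

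$$
\Pi_k(l,R)=\sup_{F\in\mathcal F_k}\Pi_F(l,R).
$$

These quantities are nondecreasing in $R$. They are also nondecreasing in $l$, since budgets may repeat. The maps between layers are unrestricted, so lower bounds apply to every feedforward architecture and every training method.

## 4 The price of depth

We state the results in order of the number of classes. Proofs are in the appendices.

### 4.1 Two classes

**Proposition 4.1 (Separable losses).** *If $F(p)=\sum_{c=1}^m f_c(p_c)$ with $f_c$ continuous and convex on $[0,1]$, then $\Pi_F(l,R)\le m\log24$. In particular, $\Pi_2(l,R)\le\log24$.*

The network rounds each class probability on a sequence of nested grids. The proposition includes the log loss and the Brier score, so the effects below cannot be seen by studying these two losses.

### 4.2 Three classes

**Theorem 4.2 (Logarithmic price).** *There is an absolute constant $C$ such that, for all $l\ge2$ and $R\ge3$,*

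$$
\log R-2\log\log R-C\ \le\ \Pi_3(l,R)\ \le\ 12\log R+C .
$$

The upper bound does not depend on the depth and requires no smoothness of $F$. All layers share one random list of affine functions approximating $F$ from below. Each layer reports the best function in a prefix of the list, together with the winners in shorter prefixes. In the plane, there are barely more such histories than there are entries in the prefix.

For the lower bound, the posterior has a direction, which must be estimated, and a magnitude, which determines the precision worth paying for. A single layer can use the right precision without disclosing the magnitude. Two nested layers disclose it through the distance between their estimates.

### 4.3 Four or more classes

**Theorem 4.3 (Linear price).** *For all $k$, $l$ and $R$,*

$$
\Pi_k(l,R)\le\frac{l-1}{2l}\,R .
$$

*If $l\ge2$, $R\ge2$ and $k\ge\min(l+2,6)$, then, with an absolute constant $C$,*

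$$
\Pi_k(l,R)\ge\frac{l-1}{2l}\,R-C\,(l^3+l\log R).
$$

Taking $l=2$ gives a price of $R/4-O(\log R)$ for every $k\ge4$. Taking $l$ of order $R^{1/4}$ gives $\sup_l\Pi_k(l,R)=R/2-O(R^{3/4})$ for $k\ge6$.

In the construction, different budgets are best spent on different linear projections of the input. A layer must carry the projections used after it, even when they do little for its own sharpness.

The proofs of both lower bounds give more. For any fixed $\kappa\ge1$, the bounds remain valid, with $C$ depending on $\kappa$, if the first condition in (1) is weakened to

$$
\operatorname{SHARP}_F(X)-\operatorname{SHARP}_F(Z_i)\le\kappa\,\bigl(\operatorname{SHARP}_F(X)-S_F(r_i)\bigr). \tag{2}
$$

Allowing each layer to lose a constant multiple of the optimal amount therefore does not reduce the order of the price.

### 4.4 Typical losses

The functions in our lower bounds have kinks, and those for Theorem 4.3 depend on $R$. Neither feature is necessary.

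**Theorem 4.4 (The worst case is generic).** *For each $k$, there is a dense $G_\delta$ subset of $\mathcal F_k$ whose members are strictly convex, are continuously differentiable in the relative interior of $\Delta^k$, and satisfy $\Pi_F(l,R)=\Pi_k(l,R)$ for every $l$ and every rational $R>0$.*

## 5 Discussion and conclusions

Information monotonicity holds for every proper loss, but the possibility of keeping all layers near the bottleneck curve depends on the loss. With four classes and a generic loss, there are tasks on which every network has a layer that misses its target by a fixed fraction of the largest rate. An observed gap of this kind need not indicate poor optimization.

The results have limitations. The upper bounds use the true posterior and say nothing about learning it. The hard tasks depend on $R$, and genericity is meant in the sense of Baire category. We have not determined the leading constant for $k=3$, or for $k\in\{4,5\}$ when $l>k-2$.

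## A Preliminaries

We use three standard facts.

First, in a network, $(Z_1,\dots,Z_i)$ has the same rate and the same posterior as $Z_i$. Conversely, a sequence of layers is a network whenever each $Z_{i-1}$ is a function of $Z_i$.

Second, let $A\le F$ be an affine function chosen from a bounded family on the basis of $Z$. Then

$$
\mathbb E\,F(\mathbb E[P\mid Z])\ge\mathbb E\,A(\mathbb E[P\mid Z])=\mathbb E\,A(P). \tag{3}
$$

Equality holds if $A$ touches $F$ at $\mathbb E[P\mid Z]$.

Third, the Donsker–Varadhan inequality states that

$$
I(U;V)\ge\mathbb E\,\varphi(U,V)-\log\mathbb E_\otimes\, e^{\varphi(U,V)}. \tag{4}
$$

Here $\mathbb E_\otimes$ treats $U$ and $V$ as independent, and $\varphi$ has integrable negative part and $\mathbb E_\otimes e^\varphi<\infty$.

**Lemma A.1 (Compactness).** *Fix a task and let $F_n\to F$ in $\mathcal F_k$. Suppose networks $Z^n$ of depth $l$ satisfy $\limsup_n I(X;Z_i^n)\le\rho_i$ and $\liminf_n\operatorname{SHARP}_{F_n}(Z^n_i)\ge s_i$. Then some network satisfies $I(X;Z_i)\le\rho_i$ and $\operatorname{SHARP}_F(Z_i)\ge s_i$ for all $i$.*

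*Proof.* Put $W_i^n=\mathbb E[P\mid Z_i^n]$. Then

$$
\mathbb E[P\mid W^n_1,\dots,W^n_i]=W^n_i,\qquad I(P;W_1^n,\dots,W_i^n)\le I(X;Z_i^n).
$$

Along a subsequence, $(P,W^n_1,\dots,W^n_l)$ converges in law on the compact set $(\Delta^k)^{l+1}$. The identities $\mathbb E[(P-W^n_i)h(W^n_1,\dots,W^n_i)]=0$ for continuous $h$ pass to the limit. So does $\mathbb EF_n(W_i^n)$, and mutual information is lower semicontinuous. Draw $(W_1,\dots,W_l)$ from the limiting conditional law given $P$, and set $Z_i=(W_1,\dots,W_i)$. ∎

The lemma shows that the extrema in Section 3 are attained. Since $S_{F_n}\to S_F$, it also shows that the price is lower semicontinuous in $F$. Hence so is $\Pi_F(l,R)$.

Below, $W_i$ denotes an optimal layer for the budget $r_i$. Replacing it by its posterior, we assume $W_i=\mathbb E[P\mid W_i]$.

## B Proof of Proposition 4.1

Let $\varepsilon_i=(\mathbb EF(P)-\mathbb EF(W_i))/m$, which is nonincreasing in $i$. If $\varepsilon_1=0$, use $W_1$ for every layer. Otherwise, let $i_0$ be the last index with $\varepsilon_{i_0}>0$.

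**The network.** Fix a class $c$. The *gap* of an interval is the largest amount by which the chord of $f_c$ over that interval exceeds $f_c$. Start with a finite partition of $[0,1]$ into intervals of gap at most $\varepsilon_{i_0}$. For $i=i_0,\dots,1$ in turn, merge adjacent cells as long as some merge gives a gap of at most $\varepsilon_i$. In the resulting $i$-th partition, every cell has gap at most $\varepsilon_i$, and every union of two adjacent cells has a larger gap.

Let $Z_i$ list the cells containing $P_1,\dots,P_m$. These layers are nested. Bounding $f_c$ by its chord gives

$$
\mathbb E[f_c(P_c)\mid Z_i]\le f_c(\mathbb E[P_c\mid Z_i])+\varepsilon_i .
$$

Summing over $c$ shows that $\operatorname{SHARP}_F(Z_i)\ge S_F(r_i)$.

**The rate.** Fix $i\le i_0$ and let $V=W_{i'}$ for some $i'\ge i$. Let $N_c$ be the difference between the indices of the cells of $P_c$ and $V_c$ in the $i$-th partition. Put

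$$
D_c(t)=f_c(t)-f_c(V_c)-f_c'(V_c)(t-V_c),
$$

using the right derivative. If $V_c\in\{0,1\}$, then $P_c=V_c$ almost surely, and we put $D_c(P_c)=0$.

At least $(|N_c|-2)/2$ disjoint pairs of adjacent cells lie between $V_c$ and $P_c$. There $D_c$ is monotone and has the same gaps as $f_c$, so it changes by more than $\varepsilon_i$ across each pair. Therefore $|N_c|\le2+2D_c(P_c)/\varepsilon_i$. Since $\sum_c\mathbb ED_c(P_c)=m\varepsilon_{i'}$, the average of $\mathbb E|N_c|$ over $c$ is at most $4$.

Any integer variable satisfies $H(N)\le\log(2e(\mathbb E|N|+\frac14))$. To see this, add uniform noise on $[-\frac12,\frac12]$ and compare with a Laplace density. By concavity, $H(Z_i\mid V)\le m\log24$. Taking $i'=i$ gives

$$
I(X;Z_i)\le I(X;W_i)+H(Z_i\mid W_i)\le r_i+m\log24 .
$$

For $i>i_0$, use $Z_i=(W_{i_0+1},Z_{i_0})$ and the bound on $H(Z_{i_0}\mid W_{i_0+1})$. Finally, every $F\in\mathcal F_2$ is a function of $p_1$ alone. ∎

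## C Proof of Theorem 4.2

### C.1 Upper bound

The *maximization diagram* of finitely many affine functions on $\mathbb R^2$ subdivides the plane according to which function is largest. We use the following result, stated for maxima by changing signs.

**Theorem C.1 (Kaplan, Ramos and Sharir, 2011).** *Put $n\ge2$ affine functions on $\mathbb R^2$, in general position, in uniformly random order. The overlay of the maximization diagrams of all $n$ prefixes has $O(n\log n)$ vertices, edges and faces in expectation.*

Let $M=\lceil R\rceil$. It suffices to treat the budgets $r_i=i$ for $i=1,\dots,M$. Any budget $r\le R$ can then be served by layer $\max(1,\lceil r\rceil)$ at an extra cost of at most one nat. Fix $\varepsilon>0$.

**Step 1: a common codebook.** Choose finitely many affine minorants of $F$ whose maximum is at least $F-\varepsilon$. Take the one that is largest at $W_i$. Add independent uniform noise to its three coefficients, so small that the function changes by at most $\varepsilon$ on the simplex. The resulting random affine function $A_i$ has a density, and

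$$
A_i\le F+\varepsilon,\qquad I(P;A_i)\le i,\qquad \mathbb EA_i(P)\ge\mathbb EF(W_i)-2\varepsilon .
$$

Let $Q$ be the average of the laws of $A_1,\dots,A_M$. Let $Q_{i,p}$ be the law of $A_i$ given $P=p$. Then

$$
\mathbb E\,D_{\mathrm{KL}}(Q_{i,P}\,\|\,Q)=I(P;A_i)+D_{\mathrm{KL}}(\operatorname{Law}(A_i)\,\|\,Q)\le i+\log M .
$$

Draw $a_1,a_2,\dots$ independently from $Q$. Let $T_1<T_2<\dots$ be the arrival times of an independent unit-rate Poisson process. Both sequences are independent of $(X,Y)$. Given $P=p$, put $\lambda=dQ_{i,p}/dQ$ and

$$
N_i=\arg\min_n\,T_n/\lambda(a_n).
$$

We recall the analysis of this Poisson functional representation. The pairs $(a_n,T_n/\lambda(a_n))$ with $\lambda(a_n)>0$ form a Poisson process of intensity $Q_{i,p}\otimes\mathrm{Leb}$. Hence $a_{N_i}$ has law $Q_{i,p}$, and the minimum value $\xi$ is an independent standard exponential variable.

Given $(a_{N_i},\xi)$, the other points $(a_n,T_n)$ form a Poisson process of intensity at most $Q\otimes\mathrm{Leb}$. The expected number of them arriving before $T_{N_i}=\xi\lambda(a_{N_i})$ is at most $T_{N_i}$. Thus $\mathbb E[N_i\mid a_{N_i},P]\le1+\lambda(a_{N_i})$. Apply Jensen's inequality, then $\log(1+\lambda)\le\log\lambda+1/\lambda$ and $\int\lambda^{-1}dQ_{i,p}\le1$. This gives

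$$
\mathbb E\log N_i\le i+\log M+1 .
$$

Define

$$
G_j=\max_{n\le2^j}a_n,\qquad \mu_i=1+\frac{i+\log M+1}{\log2},\qquad J_i^0=\min(\lceil\log_2N_i\rceil,\,j^*).
$$

The $a_n$ are uniformly bounded on the simplex. For a sufficiently large integer $j^*\ge\mu_M$, we therefore have

$$
\mathbb EJ_i^0\le\mu_i,\qquad \mathbb EG_{J_i^0}(P)\ge\mathbb EF(W_i)-3\varepsilon\qquad\text{for all } i. \tag{5}
$$

**Step 2: ordered prefix lengths.** The indices $J^0_i$ need not be ordered, and describing all of them could be expensive. We replace them as follows.

For $\beta\ge0$, let $J^-_\beta$ and $J^+_\beta$ be the smallest and largest maximizers of $G_j(P)-\beta j$ over $0\le j\le j^*$. They have these properties:

- If $\beta<\beta'$, then $J^+_{\beta'}\le J^-_\beta$.
- The map $\beta\mapsto J^-_\beta$ is right-continuous, with left limit $J^+_\beta$ at $\beta>0$.
- We have $J_0^+=j^*$, and $J^-_\beta=0$ for large $\beta$.

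Let $\beta_i$ be the least $\beta\ge0$ with $\mathbb EJ^-_\beta\le\mu_i$. Then $\mathbb EJ^-_{\beta_i}\le\mu_i\le\mathbb EJ^+_{\beta_i}$.

Take an independent uniform variable $U$ on $[0,1]$. Set $J_i=J^+_{\beta_i}$ if $U\le u_i$ and $J_i=J^-_{\beta_i}$ otherwise, where $u_i$ is chosen to give $\mathbb EJ_i=\mu_i$. The $\beta_i$ are nonincreasing, and $u_i<u_{i+1}$ whenever $\beta_i=\beta_{i+1}$. Hence $J_1\le\dots\le J_M$. Since $J_i$ is a maximizer,

$$
\mathbb EG_{J_i}(P)\ge\mathbb EG_{J_i^0}(P)+\beta_i(\mu_i-\mathbb EJ_i^0)\ge\mathbb EG_{J_i^0}(P). \tag{6}
$$

**Step 3: the network.** Let $\omega=((a_n)_{n\le2^{j^*}},U)$. Let $c_j\le 2^j$ be the almost surely unique index with $a_{c_j}(P)=G_j(P)$. Define

$$
Z_i=(\omega;\ J_1,\dots,J_i;\ c_0,\dots,c_{J_i}).
$$

Each $Z_{i-1}$ is a function of $Z_i$. The affine minorant $a_{c_{J_i}}-\varepsilon$ is also a function of $Z_i$. By (3), (5) and (6),

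$$
\operatorname{SHARP}_F(Z_i)\ge S_F(i)-4\varepsilon .
$$

Since $\omega$ is independent of $X$, we have $I(X;Z_i)\le H(Z_i\mid\omega)$.

**Step 4: the entropy of the winners.** Let $K_j$ be the number of two-dimensional faces in the overlay for $a_1,\dots,a_{2^j}$. These functions are exchangeable, and they are almost surely in general position because $Q$ has a density. Theorem C.1 gives $\mathbb EK_j\le C_02^j(j+1)$ with an absolute constant $C_0$.

Almost surely, $P$ lies on none of the lines $\{a_n=a_{n'}\}$. It thus lies in one of these faces, which determines $c_0,\dots,c_j$.

Write $J=J_i$. Give each pair of a level $j$ and one of its faces the weight $1/((j+1)(j+2)K_j)$. The weights sum to at most one, so

$$
H(J,c_0,\dots,c_J\mid\omega)\le\mathbb E\log\bigl((J+2)^2K_J\bigr).
$$

To handle the dependence between $J$ and the $K_j$, put

$$
\Xi=\sum_{j\le j^*}\frac{K_j}{C_02^j(j+1)^2(j+2)} .
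$$

Then $\mathbb E\Xi\le1$ and $K_J\le C_02^J(J+2)^3\,\Xi$. Jensen's inequality gives

$$
H(J,c_0,\dots,c_J\mid\omega)\le\mu_i\log2+5\log(\mu_i+2)+\log C_0 . \tag{7}
$$

**Step 5: the entropy of the prefix lengths.** Condition on $\omega,J,c_0,\dots,c_J$. For $t<i$ we have $J_t\le J$. So $J_t$ is the smallest or the largest maximizer, as specified by $U$, of $a_{c_s}(P)-\beta_ts$ over $s\le J$.

Consequently, $(J_1,\dots,J_{i-1})$ is determined by the signs at $P$ of at most $n=MJ(J+1)/2$ known affine functions. An arrangement of $n$ lines has at most $2n^2+1$ vertices, edges and faces in total. There are thus at most $M^2(J+2)^4$ sign vectors, and

$$
H(J_1,\dots,J_{i-1}\mid\omega,J,c_0,\dots,c_J)\le2\log M+4\log(\mu_i+2). \tag{8}
$$

Add (7) and (8), and use $\mu_i+2\le6M$. This yields $I(X;Z_i)\le i+12\log M+C_1$, where $C_1$ is absolute. Letting $\varepsilon\to0$ in Lemma A.1 completes the proof. ∎

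### C.2 Lower bound

It suffices to treat $l=2$ and large $R$. We work under the weaker condition (2).

**The task.** Identify the plane of $\Delta^3$ with $\mathbb R^2$, with the origin at the centre of the simplex. Let $F(p)=\|p\|_2$ and $m=\lfloor R/2\rfloor$. Let $X=(T,\Theta)$, where $T$ is uniform on $\{1,\dots,m\}$ and $\Theta$ is an independent uniform angle. Set

$$
P=\tau e^{2T}(\cos\Theta,\sin\Theta),
$$

with $\tau>0$ small enough that $P$ lies in the simplex.

Consider an estimate of $\Theta$ from a layer $Z$, with angular error $d\in[0,\pi]$. By (3),

$$
\operatorname{SHARP}_F(X)-\operatorname{SHARP}_F(Z)\le\tau\,\mathbb E\bigl[e^{2T}(1-\cos d)\bigr].
$$

Equality holds when the estimate is the direction of $\mathbb E[P\mid Z]$, chosen arbitrarily if this vector vanishes. Recall that $2d^2/\pi^2\le1-\cos d\le d^2/2$.

Put $s_1=0$, $s_2=m$ and $r_i=\mathbb ET+s_i\le R$. Consider the layer that outputs $\Theta$ plus uniform noise on $[-\pi e^{-T-s_i},\pi e^{-T-s_i}]$, modulo $2\pi$. It has rate $r_i$ and loses at most $\tau\pi^2e^{-2s_i}/6$ in sharpness.

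**Each layer must use the right precision.** Take a network satisfying (2) with rates at most $r_i+\delta$. Let $\hat\Theta_i$ be the direction of $\mathbb E[P\mid Z_i]$, and let $d_i$ be its angular error. Since the rate is finite, $d_i>0$ almost surely. Define

$$
V_i=\log(\pi/d_i)-T-s_i .
$$

Comparison with the noisy layer gives $\mathbb Ee^{-2V_i}\le\kappa\pi^2/12\le\kappa$. By Jensen's inequality, the negative part satisfies $2\mathbb EV_i^-\le\log(1+\kappa)$.

Apply (4) to $\Theta$ and $(T,Z_i)$ with

$$
\varphi=\log(\pi/d_i)-\tfrac12|V_i|=T+s_i+\tfrac12|V_i|-2V_i^- .
$$

Under the product law, $\log(\pi/d_i)$ is standard exponential and independent of $T$. Hence

$$
\mathbb E_\otimes e^\varphi=\mathbb E\int_0^\infty e^{-|u-T-s_i|/2}\,du\le4 .
$$

It follows that $I(\Theta;T,Z_i)\ge r_i+\frac12\mathbb E|V_i|-\log(4+4\kappa)$. Since $T$ and $\Theta$ are independent, $I(X;Z_i)=I(T;Z_i)+I(\Theta;T,Z_i)$. Therefore

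$$
I(T;Z_i)+\tfrac12\mathbb E|V_i|\le D:=\delta+\log(4+4\kappa),\qquad i=1,2. \tag{9}
$$

**Together, the layers reveal $T$.** We may assume $D\le\log m$, since otherwise the claim holds. Let $b=(\log m)^2$. By (9) and Markov's inequality, both $|V_i|$ are at most $b$ with probability at least $1-4/\log m$.

On this event, $\log(d_1/d_2)=m+V_2-V_1\ge1$ for large $m$. The angular distance $d'$ between $\hat\Theta_1$ and $\hat\Theta_2$ then lies in $[d_1/2,\,3d_1/2]$, so

$$
|\log(\pi/d')-T|\le b+1 .
$$

Thus $(Z_1,Z_2)$ determines a list of at most $2b+3$ integers that contains $T$ with probability at least $1-4/\log m$. Fano's inequality gives $H(T\mid Z_1,Z_2)\le\log2+\log(2b+3)+4$. By (9) and the Markov property,

$$
D\ge I(T;Z_2)=I(T;Z_1,Z_2)\ge\log m-2\log\log m-O(1). \qquad ∎
$$

## D Proof of Theorem 4.3

### D.1 Upper bound

We may assume $r_l>0$. Put $r_0=0$ and let $W_0$ be constant. Draw the optimal layers $W_1,\dots,W_l$ independently given $X$. Independently, draw $B\in\{0,\dots,l-1\}$ with $\mathbb P(B=b)=(r_{b+1}-r_b)/r_l$. Define

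$$
Z_i=\begin{cases}(B,W_B),& i\le B,\\ (B,W_B,W_l),& i>B.\end{cases}
$$

Each $Z_{i-1}$ is a function of $Z_i$. For every value of $B$, the layer $Z_i$ contains some $W_j$ with $j\ge i$, so its sharpness is at least $S_F(r_i)$. Conditional independence gives

$$
I(X;Z_i)\le\mathbb Er_B+r_l\,\mathbb P(B<i)=\mathbb Er_B+r_i .
$$

By the Cauchy–Schwarz inequality,

$$
\mathbb Er_B=\frac{r_l^2-\sum_{b<l}(r_{b+1}-r_b)^2}{2r_l}\le\frac{l-1}{2l}\,r_l . \qquad ∎
$$

### D.2 Lower bound

We again work under (2).

**The task.** Let $X$ be uniform on $[0,1]^2$, and put $r_j=jR/l$ for $0\le j\le l$. For $1\le j\le l$, let $\phi_j(x)=x_1+jx_2$. Divide $[0,l+1]$ into $\lfloor e^{r_j}\rfloor$ equal intervals. For each of their midpoints $t$, define the cost

$$
C_{j,t}(x)=R^{-2j}\Bigl(1+e^{2r_j}\bigl(\phi_j(x)-t\bigr)^2\Bigr).
$$

We realize these costs by one proper loss. Let $C_*$ be one of the functions $C_{1,t}$. The differences $C_*-C_{j,t}$ are polynomials of degree at most two. Their quadratic parts depend only on $j$ and vanish for $j=1$, so they span a space of dimension at most $\min(l-1,3)$.

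Let $\psi(x)$ list $x_1$, $x_2$ and a basis of that space, padded with zeros to length $k-1$. This is possible because $k\ge\min(l+2,6)$. Choose an affine bijection from $\mathbb R^{k-1}$ to the affine hull of $\Delta^k$ that maps $\psi([0,1]^2)$ into $\Delta^k$. Let $P$ be the image of $\psi(X)$.

There are now affine functions $a_{j,t}$ with $a_{j,t}(P)=C_*(X)-C_{j,t}(X)$. Set $F=\max_{j,t}a_{j,t}$. By (3),

$$
\operatorname{SHARP}_F(Z)=\text{const}-\mathcal L(Z),\qquad \mathcal L(Z)=\min_{(J,T)}\mathbb E\,C_{J,T}(X),
$$

where the minimum is over functions $(J,T)$ of $Z$.

**Each layer locates $X$ in a strip.** Rounding $\phi_i(X)$ to the nearest midpoint has rate at most $r_i$ and error at most $(l+1)e^{-r_i}$. Its cost is at most $(1+(l+1)^2)R^{-2i}$.

Take a network satisfying (2) with rates at most $r_i+\delta$. Since $\mathcal L(X)\ge0$, there are functions $(J_i,T_i)$ of $Z_i$ with

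$$
\mathbb E\,C_{J_i,T_i}(X)\le KR^{-2i},\qquad K=\kappa\bigl(1+(l+1)^2\bigr).
$$

Let $\mathcal E$ be the event that $C_{J_i,T_i}(X)\le R^{1-2i}$ for all $i$. By Markov's inequality, $\mathbb P(\mathcal E)\ge1-lK/R$. On $\mathcal E$ we have $J_i\ge i$ and

$$
|\phi_{J_i}(X)-T_i|\le R^le^{-r_{J_i}}\qquad\text{for all } i. \tag{10}
$$

Let $\Gamma_i$ be the part of the square lying in the first $i$ strips of (10), and put

$$
\sigma_i=\max\bigl\{r_j+r_{j'}:\ j\ne j',\ \ j,j'\in\{0,J_1,\dots,J_i\}\bigr\}.
$$

Both are functions of $(Z_1,\dots,Z_i)$. A strip of type $j$ has area at most $2R^le^{-r_j}$ within the square. For distinct $j,j'\ge1$, the map $(\phi_j,\phi_{j'})$ has determinant of modulus at least one. Hence $\Gamma_i$ has area at most $4R^{2l}e^{-\sigma_i}$.

Applying (4) with $\varphi=\sigma_i\mathbf 1\{X\in\Gamma_i\}$ gives

$$
r_i+\delta\ge I(X;Z_1,\dots,Z_i)\ge\mathbb E[\sigma_i\mathbf 1_{\mathcal E}]-\log(1+4R^{2l}). \tag{11}
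$$

**Summing over the layers.** Work on $\mathcal E$. Let $b_1<\dots<b_n=l$ be the distinct running maxima of $J_1,\dots,J_l$, and put $b_0=0$.

If $b_{s-1}<i\le b_s$, then $J_i\ge i$ forces the running maximum at time $i$ to be at least $b_s$. Both $b_{s-1}$ and $b_s$ therefore belong to $\{0,J_1,\dots,J_i\}$. Consequently,

$$
\sum_{i=1}^l\sigma_i\ge\frac Rl\sum_{s=1}^n(b_s-b_{s-1})(b_s+b_{s-1})=lR .
$$

The budgets $r_1,\dots,r_l$ have mean $\frac{l+1}{2l}R$. Averaging (11) over $i$ yields

$$
\delta\ge\frac{l-1}{2l}R-lK-\log(1+4R^{2l}). \qquad ∎
$$

## E Proof of Theorem 4.4

Fix $l$, a rational $R>0$ and an integer $n\ge1$. By lower semicontinuity, the set

$$
\mathcal O=\{F\in\mathcal F_k:\ \Pi_F(l,R)>\Pi_k(l,R)-1/n\}
$$

is open. It is nonempty, so it contains a maximum $G$ of finitely many affine functions. We regard $G$ as defined on the whole affine hull of $\Delta^k$.

We show that $\mathcal O$ is dense. Let $F_0\in\mathcal F_k$ and $\varepsilon>0$. Let $a$ be a supporting affine function of $F_0$ at the centre $p_0$ of the simplex, and put $h(p)=p_0+\rho(p-p_0)$. Choose $\rho\in(0,1)$ so that $F_0\le a+\varepsilon$ on $h(\Delta^k)$. Then choose $\gamma>0$ so that $\gamma|G\circ h^{-1}|\le\varepsilon$ on $\Delta^k$. The convex function

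$$
F=\max\bigl(F_0,\ a+2\varepsilon+\gamma\,G\circ h^{-1}\bigr)
$$

is within $3\varepsilon$ of $F_0$. On $h(\Delta^k)$ it equals the second term of the maximum.

Given any task, keep its input and replace its posterior $P$ by $h(P)$. The sharpness of each layer under $F$ in the new task is $\gamma$ times its sharpness under $G$ in the old task. The rates are unchanged. Hence $\Pi_F(l,R)\ge\Pi_G(l,R)$, and $F\in\mathcal O$.

Regularity follows by the classical argument of Klee (1959). The functions that are affine on some segment of length $1/n$ form a closed set. It has empty interior, as one sees by adding $\varepsilon\|p\|_2^2$.

Consider next the functions having a subdifferential of diameter at least $1/n$ at some point at distance at least $1/n$ from the relative boundary. Here subgradients are taken within the affine hull. These functions also form a closed set, because such subgradients stay bounded along convergent sequences and their limits are subgradients. This set has empty interior, because log-sum-exp smoothings of finite maxima of affine functions are dense.

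Intersect all the sets $\mathcal O$ with the complements of all these closed sets. Since $\mathcal F_k$ is complete, Baire's theorem shows that the result is a dense $G_\delta$. Its members attain $\Pi_k(l,R)$ for all $l$ and rational $R$, and they are strictly convex. They are differentiable in the relative interior, and by convexity continuously so. ∎
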